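# Structure matters: Fine-grained Worst-Case Bounds on Toeplitz Factorizations for Differentially Private Continual Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Henzinger and Upadhyay determined the completely bounded norm (cb norm) of the counting matrix up to an additive constant. They used two tools: lower-triangular Toeplitz factors for the upper bound, and a Toeplitz test matrix for the lower bound. We determine how much each tool can lose, in the worst case, over all weighted running sums on streams of length $T$.

The largest ratio between the best Toeplitz factorization and the cb norm is $\frac{1}{\pi}\log T+O(1)$. For weights in $\{0,1\}$, it is still at least $\frac1\pi\log T-O(\log\log T)$. For root mean squared error, the largest ratio lies between $(\frac12-o(1))\sqrt{\log T}$ and $(\frac2\pi+o(1))\sqrt{\log T}$. Toeplitz test matrices do much better: their worst-case loss is a factor $\Theta(\log\log T)$. The weights in our examples are not monotone and depend on $T$.

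## 1 Introduction

A health agency that publishes daily figures seldom stops at the cumulative number of cases. It also reports counts over sliding windows, counts for each day of the week, and sums in which every past case is weighted by its age. Each of these is a *weighted running sum*. Given public weights $w\in\mathbb R^T$ and a private stream $x$, one releases $M_wx$ entry by entry, where

$$M_w[t,s]=\begin{cases}w_{t-s}&t\ge s\\0&t<s\end{cases}\qquad(0\le s,t<T).$$

The factorization mechanism writes $M_w=LR$ and releases $L(Rx+z)$, with Gaussian noise $z$ scaled to the largest column norm $\|R\|_{1\to2}$. Let $\|L\|_{2\to\infty}$ be the largest row norm of $L$. Up to a factor that depends only on the privacy parameters, the largest standard deviation of an output is the *cost* $\|L\|_{2\to\infty}\|R\|_{1\to2}$. The best cost and the best root mean squared error are

$$\|M_w\|_{\mathsf{cb}}=\inf_{M_w=LR}\|L\|_{2\to\infty}\|R\|_{1\to2},\qquad \gamma_F(M_w)=\inf_{M_w=LR}\frac{\|L\|_F\|R\|_{1\to2}}{\sqrt T}.\tag{1}$$

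For the counting matrix $M_{\mathsf{count}}$, where $w\equiv1$, Henzinger and Upadhyay [HU22] took $L=R=M_a$ with $a_k=4^{-k}\binom{2k}{k}$. The curator then stores only $T$ numbers. The cost is

$$G_T:=\sum_{k<T}a_k^2\le\frac{\log T}{\pi}+1.067,$$

where the estimate is from [HKU25] and logarithms are natural. They showed that this is optimal up to an additive constant by choosing a Toeplitz test matrix $Q$ in the formula $\|W\|_{\mathsf{cb}}=\max_Q\|Q\bullet W\|/\|Q\|$. Here $\bullet$ is the Schur product and $\|\cdot\|$ is the spectral norm.

Little room remains for the two matrices of [HU22]. It is now known that $\|M_{\mathsf{count}}\|_{\mathsf{cb}}=\frac1\pi\log T+C^*+o(1)$ with $C^*\approx0.7019$ [HKUU27]. Their averaging matrix has cb norm exactly $1$, as $R=\mathbb I$ shows. Their method, however, makes sense for every $w$. Since the workload is invariant under shifts in time, one might expect shift-invariant factors and test matrices to be nearly optimal in general. This leads to our question:

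> How far from the cb norm can Toeplitz factorizations and Toeplitz test matrices be when the weights are arbitrary?

Call $M_w=LR$ a *Toeplitz factorization* if both factors are $T\times T$ lower-triangular Toeplitz matrices. Let $\tau(M_w)$ and $\tau_F(M_w)$ be the two infima in (1) restricted to such factorizations. Let $\beta(M_w)$ be the maximum of $\|Q\bullet M_w\|/\|Q\|$ over nonzero complex Toeplitz matrices $Q$. Then

$$\beta(M_w)\le\|M_w\|_{\mathsf{cb}}\le\tau(M_w).$$

Call a factorization *stationary* if its noise covariance $LL^*$ is Toeplitz. The letter $C$ denotes absolute constants.

### 1.1 Our results

**Bounding $\tau$.** The cost $G_T$ of the counting factorization is also, up to an additive constant, the worst-case price of Toeplitz structure.

**Theorem 1.** *For every $w\in\mathbb R^T$, we have $\tau(M_w)\le G_T\|M_w\|_{\mathsf{cb}}$. Conversely, for all sufficiently large $T$:*

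1. *There is a nonzero $w\in\mathbb R^T$ for which every Toeplitz or stationary factorization has cost at least $\left(\frac{\log T}{\pi}-C\right)\|M_w\|_{\mathsf{cb}}$.*
2. *There is a nonzero $w\in\{0,1\}^T$ for which every Toeplitz or stationary factorization has cost at least $\left(\frac{\log T}{\pi}-C\log\log T\right)\|M_w\|_{\mathsf{cb}}$.*

The first example has cb norm at most $1$, so it can be released as accurately as a single bit. With Toeplitz factors it is as hard as counting, including the leading constant. The second example consists of counting queries: each output counts the events whose age lies in a fixed set.

**Bounding $\tau_F$.** Averaging the squared error over time reduces the loss, but does not remove it.

**Theorem 2.** *For every $w\in\mathbb R^T$,*

$$\tau_F(M_w)\le\sqrt{4G_T/\pi}\;\gamma_F(M_w)=\left(\tfrac2\pi+o(1)\right)\sqrt{\log T}\;\gamma_F(M_w).$$

*There are nonzero $w\in\mathbb R^T$ with $\tau_F(M_w)\ge(\frac12-o(1))\sqrt{\log T}\,\gamma_F(M_w)$ as $T\to\infty$.*

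**Bounding $\beta$.** On the dual side, the loss is exponentially smaller.

**Theorem 3.** *Let $T\ge2$ and $n=\lceil\log_2T\rceil$. For every $w\in\mathbb R^T$,*

$$\|M_w\|_{\mathsf{cb}}\le(1+4G_n)\,\beta(M_w)\le\left(\tfrac4\pi\log\log T+C\right)\beta(M_w).$$

*For all sufficiently large $T$, there is $w\in[0,1]^T$ with $\beta(M_w)\le C$ and $\|M_w\|_{\mathsf{cb}}\ge\frac1\pi\log\log T-C$.*

We leave open the leading constants in Theorems 2 and 3. The next statement explains why counting itself suffers no such loss.

**Proposition 4.** *Fix a nonzero infinite sequence of weights, and let $W_T$ be its workload at length $T$. For $T'\ge T$,*

$$\tau(W_T)\le\sqrt{\frac{T'}{T'-T+1}}\;\|W_{T'}\|_{\mathsf{cb}}.$$

*In particular, if $\|W_{2T}\|_{\mathsf{cb}}/\|W_T\|_{\mathsf{cb}}\to1$, then $\tau(W_T)/\|W_T\|_{\mathsf{cb}}\to1$.*

Our examples for Theorems 1 and 2 are sums of short packets of weights with nearly disjoint spectra. A packet at lag $T-m$ connects only the first $m$ inputs to the last $m$ outputs. A general factorization can exploit this, and can choose which inputs and outputs pay for each packet. A Toeplitz factorization pays for all packets at the first input and the last output.

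### 1.2 Detailed Comparison with Previous Works

**Differential privacy.** Dvijotham et al. [DMP+24] proved that $\tau(M_{\mathsf{count}})=G_T$. With [HKUU27], this shows that Toeplitz factors lose only an additive term of about $0.36$ for counting. Toeplitz factorizations were extended to decaying weights in [HUU24]. The group algebra factorization [HU25] handles arbitrary weights. Its noise covariance is a principal block of a circulant matrix, so the lower bounds of Theorem 1 apply to it. They do not cover column-normalized factors such as those of [HKU25]. Lower-triangularity alone costs nothing [DMR+22], so the loss in our theorems comes from invariance in time.

**Operator theory.** Reversing the rows of $M_w$ gives a Hankel matrix, which connects our question to Hankel Schur multipliers. An $O(\log T)$ estimate of the kind in Theorem 1 goes back to Peller [Pel82]. The averaging step in our Lemma 1 is standard there (see [Pis01, Lemma 2.3]), and the bound $G_T$ follows quickly from it. The main content of Theorem 1 is the matching lower bound.

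The closest construction is Pisier's [Pis01, Lemmas 2.5–2.7]. He places short polynomials with distinct peaks at lacunary positions and measures them in $L^2$, obtaining a separation of order $\sqrt{\log T}$. Our examples develop this pattern. Measuring the packets in $L^1$ gives the order $\log T$. For the constant $1/\pi$ and the bounded error term, we put many packets in each dyadic range and weight them as in the Schur-test proof of Hilbert's inequality. We know of no earlier version of Theorem 2.

Theorem 3 compares bounded and completely bounded multipliers of the Hardy space $H^1$. These classes are known to differ [LP84], and our example is a finite form of the known argument by triangular truncation (cf. [Ric00]). We have not found the matching upper bound in the literature. Its proof uses a change of density in the style of Maurey's factorization theorem.

## 2 Concepts from operator algebra and harmonic analysis

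Integrals without a domain are over the unit circle with normalized measure. We write $\hat f(m)$ for the coefficient of $z^m$ in $f$. The function $f\star g$ has coefficients $\hat f(m)\hat g(m)$, while $u*v$ is the convolution of two sequences. The Fejér kernel $K_\ell=\sum_{|k|<\ell}(1-|k|/\ell)z^k$ is nonnegative and has integral $1$.

We set $a_k=0$ for $k<0$. Since $\sum_k a_kz^k=(1-z)^{-1/2}$, we have $(a*a)_m=1$ for all $m\ge0$. Wallis' estimates give $a_k^2\le1/(\pi k)$ for $k\geq 1$, and $ka_k^2\to1/\pi$.

**Hankel form.** Put $h_m=w_{T-1-m}$ for $0\le m<T$ and $h_m=0$ for $m\ge T$. Let $h(z)=\sum_m h_mz^m$. Reversing the rows of $M_w$ gives

$$H=[h_{i+j}]_{0\le i,j<T}.$$

This preserves both norms in (1), and it turns Toeplitz test matrices into Hankel ones.

**Loads.** A *representation* of a matrix $A$ is an identity $A[i,j]=x_i\cdot y_j$, where $x_i,y_j$ lie in an $L^2$ space and the product is bilinear. We call $\|x_i\|^2$ the *load* of row $i$ and $\|y_j\|^2$ the load of column $j$. Thus $\|A\|_{\mathsf{cb}}$ is the least possible maximum load.

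A complex representation of a real matrix gives a real one with the same loads. Loads add when matrices are added, by taking direct sums. We may also multiply all row loads by $\omega>0$ and divide all column loads by $\omega$. For a trigonometric polynomial $f$, the identity $\hat f(i+j)=\int(z^{-i}|f|^{1/2})(z^{-j}f|f|^{-1/2})$ shows that

$$[\hat f(i+j)]\text{ has a representation with all loads at most }\|f\|_1.\tag{2}$$

We use the following known results.

* **Duality.** $\|A\|_{\mathsf{cb}}$ is the maximum of the trace norm of $A\bullet uv^\top$ over unit vectors $u,v$ (see [HU22, Section 2]).
* **Counting.** The $k\times k$ counting matrix has cb norm at least $\frac1\pi\log k$ [MNT20].
* **Fejér–Riesz.** A strictly positive cosine polynomial of degree less than $T$ equals $|r|^2$ for a real polynomial $r$ of degree less than $T$ with no zero in the closed disk.
* **Riesz factorization.** Every $\varphi\in H^1$ is a product $\varphi_1\varphi_2$ of functions in $H^2$ with $\|\varphi_1\|_2^2=\|\varphi_2\|_2^2=\|\varphi\|_1$.
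* **Carathéodory–Toeplitz.** A positive semidefinite Toeplitz matrix is the moment matrix of a positive measure on the circle.
* **Stein's multiplier theorem** [Ste66]. If $|h_m|\le1$ and $(m+1)|h_{m+1}-h_m|\le2$ for all $m\ge0$, then $\|h\star\varphi\|_1\le C\|\varphi\|_1$ for all $\varphi\in H^1$.

## 3 Proofs of the Main Results

We begin with two lemmas. The first converts any factorization into a Toeplitz one.

**Lemma 1.** *Let $h_{i+j}=x_i\cdot y_j$ be a real representation of $H$, let $v$ be a real sequence, and let $\eta>0$. There is a Toeplitz factorization $M_w=LR$ with*

$$\|R\|_{1\to2}^2=\eta+\sum_{j<T}v_j^2\|y_j\|^2$$

*and the following property. If $0\le i<T$ and a real sequence $u$ satisfies $(u*v)_m=1$ for $i\le m<T$, then*

$$\|L[T-1-i,:]\|^2\le\sum_{k<T}u_k^2\|x_k\|^2.$$

*Proof.* Let $Y(z)=\sum_{j<T}v_jy_jz^j$. Choose $r$ by Fejér–Riesz so that $|r|^2=\|Y\|^2+\eta$ on the circle, and write $1/r=\sum_{n\ge0}s_nz^n$. Set $R=M_r$ and $L=M_wR^{-1}=M_l$. Parseval's identity gives the norm of $R$. Moreover,

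$$l_{T-1-k}=\sum_{n\ge0}h_{k+n}s_n.$$

Given $i$ and $u$, let $X(z)=\sum_{k<T}u_kx_kz^k$ and $F=X\cdot Y$. Then $\hat F(m)=h_m(u*v)_m$ for $m<T$, and $\hat F(m)=0$ for $m\ge T$. Hence $\hat F(m)=h_m$ for all $m\ge i$.

It follows that, for $i\le k<T$, the number $l_{T-1-k}$ is the $k$-th Fourier coefficient of $F(z)/r(\bar z)$. On the circle, $|F(z)|\le\|X(z)\|\,|r(\bar z)|$. Bessel's inequality gives $\sum_{k=i}^{T-1}l_{T-1-k}^2\le\int\|X\|^2$, which is the claim. ∎

The second lemma is needed only for the constant $2/\pi$ in Theorem 2. Let $c_k=\sum_{j\le k}a_j=2(k+1)a_{k+1}$ be the coefficients of $(1-z)^{-3/2}$.

**Lemma 2.** *Let $N_{ik}=\sum_{s\ge0}a_{i-s}c_sa_{k-s}$. For every $k\ge0$,*

$$S_k:=\sum_{i\ge0}\frac{N_{ik}^2}{(i+1)^2}\le\frac4\pi.$$

*Proof.* The generating function $\Phi=(1-x)^{-1/2}(1-y)^{-1/2}(1-xy)^{-3/2}$ of $N$ satisfies $(1-x)\Phi_x+y(1-y)\Phi_y=(\frac12+2y)\Phi$. Comparing coefficients, and then using $N_{ik}=N_{ki}$, gives

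$$(k+1)N_{i,k-1}=(k+\tfrac12)N_{ik}+(i+1)(N_{i+1,k}-N_{ik}),\tag{3}$$

$$(k+1)N_{i,k+1}=(k+\tfrac32)N_{ik}-(i+1)(N_{ik}-N_{i-1,k}).\tag{4}$$

The recurrence $(n+1)a_{n+1}=(n+\frac12)a_n$ gives

$$(i+1)(a_{i-s}-a_{i+1-s})=(s+\tfrac12)a_{i-s}-s\,a_{i+1-s}.\tag{5}$$

Define

$$e(k,s)=\sum_{i\ge0}\frac{N_{ik}a_{i-s}}{i+1},\qquad g(k,s)=\sum_{i\ge0}\frac{N_{ik}a_{i-s}}{(i+1)^2}.$$

For fixed $k$ and $s$ the numerators are $O(1/i)$. So these sums converge, and summation by parts leaves no term at infinity.

Multiply (4) by $a_{i-s}/(i+1)$, sum by parts, and use (5). This gives

$$(k+1)e(k+1,s)=(k+1-s)e(k,s)+s\,e(k,s-1).$$

Since $a_i^2/(i+1)=4(i+1)a_{i+1}^2-4ia_i^2$, we have $e(0,0)=4/\pi$. By induction, $e(k,s)=4/\pi$ for $0\le s\le k$.

Next, multiply (5) by $N_{ik}/(i+1)^2$ and sum over $i$:

$$e(k,s)-e(k,s-1)=(s+\tfrac12)g(k,s)-s\,g(k,s-1).$$

Put $g_k=8/\pi-2e(k,-1)$, so that $g_{-1}=8/\pi$. Since $c_s/c_{s-1}=(s+\frac12)/s$, the last display gives $c_sg(k,s)=g_k$ for $0\le s\le k$. Therefore $S_k=\sum_sa_{k-s}c_sg(k,s)=c_kg_k$.

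Finally, multiply (3) by $a_{i+1}/(i+1)$ and sum by parts, using $N_{0k}=a_k$:

$$(k+1)e(k-1,-1)=(k+\tfrac12)e(k,-1)+\tfrac2\pi-a_k.$$

Equivalently, $a_kg_{k-1}=a_{k+1}g_k+2a_k^2/(k+1)$. Telescoping from $g_{-1}=2e(0,0)$ yields

$$S_k=4(k+1)\sum_{j>k}\frac{a_j^2}{j+1}\le4(k+1)\sum_{j>k}\frac1{\pi j(j+1)}=\frac4\pi.\qquad∎$$

### 3.1 Proof of Upper Bounds

#### 3.1.1 Proof of Upper Bounds in Theorems 1 and 2, and of Proposition 4

In each case we apply Lemma 1 and let $\eta\to0$.

For Theorem 1, start with loads at most $\|M_w\|_{\mathsf{cb}}$, and take $u=v=a$ and $i=0$. The last row of $L$ is its longest, so the cost is at most $G_T\|M_w\|_{\mathsf{cb}}$.

For Theorem 2, start with any real representation. Take $v=a$, and for each $i$ take $u_k=N_{ik}/(i+1)$. For $m\ge i$,

$$(u*a)_m=\frac1{i+1}\sum_{s\le i}a_{i-s}c_s=1,$$

because $a*c$ has generating function $(1-z)^{-2}$. Summing over $i$ and using Lemma 2 gives $\|L\|_F^2\le\frac4\pi\sum_k\|x_k\|^2$. Also $\|R\|_{1\to2}^2\le\eta+G_T\max_j\|y_j\|^2$, and the bound follows.

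For Proposition 4, work at length $T'$ with loads at most $\Gamma=\|W_{T'}\|_{\mathsf{cb}}$. Take $v\equiv1$ and $i=T'-T$, and let $u$ be the uniform probability vector on $\{0,\dots,i\}$. Then $\|R\|_{1\to2}^2\le\eta+T'\Gamma$, and row $T-1$ of $L$ has squared norm at most $\Gamma/(i+1)$. The leading $T\times T$ blocks of $L$ and $R$ factor $W_T$. For the last assertion, take $T'=2^kT$, let $T\to\infty$, and then let $k\to\infty$. ∎

#### 3.1.2 Proof of Upper Bound in Theorem 3

Write $\beta=\beta(M_w)$.

**Step 1: $\|h\star\varphi\|_1\le\beta\|\varphi\|_1$ for every polynomial $\varphi$.** Take a Riesz factorization $\varphi=\varphi_1\varphi_2$. If $\|\psi\|_\infty\le1$, the Hankel matrix $Q[i,j]=\int\psi z^{i+j}$ has norm at most $1$. Hence

$$\Big|\int\psi\,(h\star\varphi)\Big|=\Big|\sum_{i,j<T}(Q\bullet H)[i,j]\,\hat\varphi_1(i)\hat\varphi_2(j)\Big|\le\beta\|\varphi\|_1.$$

Now take the supremum over $\psi$. In particular, $|h_m|\le\beta$ for all $m$.

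**Step 2: for every $N\ge1$, the submatrix of $H$ with $i\ge N$ and $j<2N$ has cb norm at most $2\beta$.** Let

$$V(z)=\frac1{N+1}\Big(\sum_{0\le k<4N}z^k\Big)\Big(\sum_{0\le k\le N}z^k\Big).$$

Then $\hat V=1$ on $[N,4N)$, and $\|V\|_1\le2$ by Cauchy–Schwarz. For $s\ge1$, put $J_s=[sN,(s+1)N)$ and $f_s=h\star(z^{(s-1)N}V)$. If $i\in J_s$ and $j<2N$, then $\hat f_s(i+j)=h_{i+j}$.

Fix unit vectors $u,v$ indexed by the rows and columns of the submatrix. Put

$$t_s=\Big(\sum_{i\in J_s}|u_i|^2\Big)^{1/2},\qquad S=\Big(\sum_st_s^2|f_s|^2\Big)^{1/2}.$$

Apply Step 1 to $\varphi=V\sum_s\xi_st_sz^{(s-1)N}$, where the $\xi_s$ are independent standard complex Gaussians. Taking expectations and dividing by $\mathbb E|\xi_1|$ gives $\int S\le\beta\|V\|_1\le2\beta$.

For $i\in J_s$ and $j<2N$,

$$u_ih_{i+j}v_j=\int_{\{S>0\}}\big(u_iz^{-i}f_sS^{-1/2}\big)\big(v_jz^{-j}S^{1/2}\big).$$

In this representation the row loads sum to $\int S$, and so do the column loads. The trace norm is therefore at most $2\beta$, and duality proves the step.

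**Step 3: combining the submatrices.** Let $k(i)\in\{1,\dots,n\}$ be the number of binary digits of $i$, with $k(0)=1$. For $1\le s\le n$, apply Step 2 with $N=2^{s-1}$. It gives vectors of squared norm at most $2\beta$ such that $x_i^s\cdot y_j^s=h_{i+j}$ whenever $i\ge1$ and $k(j)\le s\le k(i)$. Set

$$x_i=\bigoplus_sa_{k(i)-s}\,x_i^s,\qquad y_j=\bigoplus_sa_{s-k(j)}\,y_j^s.$$

Since $a*a\equiv1$, these vectors represent the part of $H$ with $i\ge1$ and $k(i)\ge k(j)$. Their loads are at most $2\beta G_n$.

Using $a_{k(i)-1-s}$ instead represents the part with $k(i)>k(j)$, with the same bound. Its transpose is the part with $k(i)<k(j)$. What remains lies in row $0$ and has entries of modulus at most $\beta$, so its cb norm is at most $\beta$. The total is $(1+4G_n)\beta$. ∎

### 3.2 Proof of Lower Bounds

A *packet workload* is one with

$$h(z)=\sum_{b=b_0}^Bz^{m_b}f_b(z).$$

Here $0<m_{b_0}<\dots<m_{B+1}\le T$ are integers whose gaps $\Delta_b=m_{b+1}-m_b$ are nondecreasing. Each $f_b$ is a real polynomial of degree at most $d_b<\Delta_b$. Define

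$$n_b=m_b+2\Delta_b,\qquad\delta_b=\frac{\Delta_b}{n_b},\qquad\mu_b=\Big(1+\frac{d_b}{\Delta_b}\Big)\|f_b\|_1,\qquad I_b=(m_{b+1},n_b].$$

The intervals $I_b$ are disjoint and have lengths $\Delta_b$.

The next lemma shows that structured factorizations pay for every packet.

**Lemma 3.** *Consider a packet workload. Let $p_b$ be polynomials of degree less than $\Delta_b$ with $\sum_b|p_b|\le1$ on the circle, and put $\alpha_b=\operatorname{Re}\int f_b\overline{p_b}$. Every Toeplitz or stationary factorization has cost at least $\sum_b\alpha_b$. Moreover,*

$$\sqrt T\,\tau_F(M_w)\ge\sum_b\sqrt{m_b+1}\,\alpha_b.$$

*Proof.* For real numbers $t_b$, let $p=\sum_bt_bz^{m_b}p_b$ and $Z=\sum_mh_m\hat p(m)$. The packets occupy disjoint ranges of coefficients, so $\operatorname{Re}Z=\sum_bt_b\alpha_b$.

If $M_w=M_lM_r$, put $\lambda_i=l_{T-1-i}$ for $i<T$ and $\lambda_i=0$ otherwise. Then $h_m=\sum_n\lambda_{m+n}r_n$, and so

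$$Z=\sum_i\lambda_i\,\widehat{pr}(i).\tag{6}$$

First take $t_b=1$, so that $|p|\le1$ on the circle. By (6), $|Z|\le\|l\|_2\|r\|_2$, which is the cost.

For a stationary factorization, let $q_t=\hat p(T-1-t)$. The first column of $M_w$ is $w$, so $Z=q^\top L\,R[:,0]$. By Carathéodory–Toeplitz, $\|L^\top q\|^2=\int|\sum_tq_tz^t|^2\,d\nu$ for a positive measure $\nu$ of mass $\|L\|_{2\to\infty}^2$. The integrand is at most $1$, so $|Z|$ is again at most the cost.

Now take $t_b=\sqrt{m_b+1}$ and a Toeplitz factorization. Since $\|L\|_F^2=\sum_i(i+1)|\lambda_i|^2$, equation (6) gives

$$|Z|^2\le\|L\|_F^2\sum_i\frac{|\widehat{pr}(i)|^2}{i+1}=\|L\|_F^2\int_0^12\rho\int|(pr)(\rho z)|^2\,d\rho.$$

By subharmonicity, $\sum_b|p_b|\le1$ throughout the disk. Cauchy–Schwarz then gives

$$|p(\rho z)|^2\le\sum_b(m_b+1)\rho^{2m_b}|p_b(\rho z)|.$$

The circular means of $|p_br^2|$ are nondecreasing in the radius, and $\int_0^12(m+1)\rho^{2m+1}d\rho=1$. Therefore

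$$|Z|^2\le\|L\|_F^2\sum_b\int|p_b||r|^2\le\|L\|_F^2\|r\|_2^2.\qquad∎$$

General factorizations can spread the payment. For $i\ge1$, let $\kappa_i$ be the measure on $(i,\infty)$ with the decreasing density

$$\frac1{\pi x}\sqrt{\frac i{x-i}}.$$

The substitution $x=i(1+t^2)$ shows that $\kappa_i$ is a probability measure and that $\kappa_i((i,2i])=\frac12$. Put $\kappa_0=0$.

**Lemma 4.** *For a packet workload, the following hold.*

*(a) Put $\sigma_b=\pi\mu_b/\delta_b$. There is a representation of $H$ in which row $i$ and column $i$ each have load at most*

$$\sum_{b:\,m_{b+1}>i}\sigma_b\left[(1+2\sqrt{\delta_b})\,\kappa_i(I_b)+\delta_b^{3/2}\right].$$

*(b) If $\mu_b=\delta_b/\sqrt{n_b}$ for all $b$, then $T\gamma_F(M_w)^2\le4\big(\sum_b\delta_b\big)\big(1+\sum_b\delta_b^{3/2}\big)$.*

*Proof.* Fix a packet and omit its subscript. Its matrix $A=[\hat f(i+j-m)]$ vanishes unless $m\le i+j\le m+d$. Rows and columns of index at least $m+\Delta$ therefore get load zero, and we discard them.

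For $-\Delta<k<m+\Delta$, let $A_k$ keep the rows $k\le i<k+\Delta$ of $A$ and be zero elsewhere. Then $A=\Delta^{-1}\sum_kA_k$. Column $j$ of $A_k$ can be nonzero only if $m-\Delta-j<k\le m+d-j$, which holds for at most $\Delta+d$ values of $k$.

Let $\omega$ be positive and nondecreasing on $[-2\Delta,m+\Delta]$. By (2), we can represent $A_k$ with load at most $\|f\|_1\omega(k)$ on its nonzero rows, at most $\|f\|_1/\omega(k)$ on its nonzero columns, and zero elsewhere. Summing over $k$ represents $A$ with

$$\text{load of row }i\le\mu\,\omega(i),\qquad\text{load of column }j\le\frac{\mu}{\omega(m-\Delta-j)}.\tag{7}$$

For (a), take $\omega(k)=\sqrt{(k+3\Delta)/(n-k)}$. Then $1/\omega(m-\Delta-j)=\omega(j)$, so rows and columns obey the same bound. Also

$$\omega(i)\le\sqrt{\frac i{n-i}}+\sqrt{\frac{3\delta n}{n-i}}\le(1+2\sqrt\delta)\sqrt{\frac i{n-i}}+2\sqrt\delta.$$

For $i<m+\Delta$, the interval $I$ lies to the right of $i$. Monotonicity of the density then gives $\frac\delta\pi\sqrt{i/(n-i)}\le\kappa_i(I)$. Summing (7) over the packets proves (a).

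For (b), take $\omega(k)=(n-k)^{-1/2}$. The row loads of one packet sum to at most $2\mu\sqrt n=2\delta$. Its load on column $j$ is at most

$$\mu\sqrt{j+3\Delta}\le\sqrt j\,\Delta n^{-3/2}+2\delta^{3/2}\le\sqrt j\int_Ix^{-3/2}dx+2\delta^{3/2}.$$

The contributing intervals are disjoint subsets of $(j,\infty)$. So the total load of column $j$ is at most $2+2\sum_b\delta_b^{3/2}$, and (b) follows. ∎

#### 3.2.1 Proof of Lower Bounds in Theorem 1

For real weights, we need packets whose spectra separate better and better as $b$ grows.

**Lemma 5.** *There are nonnegative cosine polynomials $F_b,P_b$ of degree at most $b^{15}$, for $b\ge1$, such that*

$$\int F_b=1,\qquad\sum_bP_b\le1,\qquad\int F_bP_b\ge1-\frac{62}b.$$

*Proof.* For $z=e^{\imath\theta}$, take a coin that shows heads with probability $y=(1-\cos\theta)/2$. In round $c=1,2,\dots$, toss it $c^6$ times, and stop if the fraction of heads in that round is at least $1/(c+\frac12)$. Let $P_b(\theta)$ be the probability of stopping in round $b$. This is a polynomial in $y$ of degree at most $b^7$, and $\sum_bP_b\le1$.

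Choose $\theta_b$ so that $y=1/b$. This value lies below the thresholds of the rounds $c<b$ and above the threshold of round $b$. For each $c\le b$, its distance from the threshold of round $c$ is at least $1/(6c^2)$. Chebyshev's inequality gives

$$1-P_b(\theta_b)\le\sum_{c\le b}\frac{36c^4}{b\,c^6}\le\frac{60}b.$$

Put $\ell=b^{15}$ and $F_b(\theta)=\frac12\big(K_\ell(\theta-\theta_b)+K_\ell(\theta+\theta_b)\big)$. Since $P_b$ is even, $\int F_bP_b=(K_\ell\star P_b)(\theta_b)$. Since $|\hat P_b|\le1$, this differs from $P_b(\theta_b)$ by at most $\sum_{|k|\le b^7}|k|/\ell\le2/b$. ∎

**Real weights.** Take $m_b=b^{17}$, $d_b=2b^{15}$ and $B=\lfloor T^{1/17}\rfloor-1$. Then $d_b/\Delta_b<1/b$ and $\delta_b=17/b+O(b^{-2})$. For prescribed numbers $\mu_b\ge0$, set

$$f_b=\frac{\mu_b}{1+d_b/\Delta_b}\,z^{b^{15}}F_b,\qquad p_b=z^{b^{15}}P_b.\tag{8}$$

Lemma 3 applies with $\alpha_b=\mu_b(1-O(1/b))$.

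Choose $\mu_b=\sigma_b\delta_b/\pi$ with $\sigma_b=1-\sqrt{b_0/b}$, where $b_0$ is a constant fixed below. We claim that every load in Lemma 4(a) is at most $1$.

Fix $i$, and let $c$ be the least $b\ge b_0$ with $m_{b+1}>i$. The load is at most

$$\sum_{b\ge c}\sigma_b\kappa_i(I_b)+\frac{C_1}{\sqrt c},$$

where $C_1$ is absolute and does not depend on $b_0$.

If $I_b$ meets $(i,2i]$, then $m_{b+1}<2i<2m_{c+1}$. This forces $b\le2c$, and so $\sigma_b\le1-\sqrt{b_0/(2c)}$. For $i\geq1$, half of the mass of $\kappa_i$ lies in $(i,2i]$. Hence

$$\sum_{b\ge c}\sigma_b\kappa_i(I_b)\le1-\frac12\sqrt{\frac{b_0}{2c}}.$$

This also holds for $i=0$, where the sum vanishes. Any fixed integer $b_0\ge8C_1^2$ now gives $\|M_w\|_{\mathsf{cb}}\le1$.

By Lemma 3, every Toeplitz or stationary factorization has cost at least

$$\sum_{b=b_0}^B\alpha_b=\sum_{b=b_0}^B\Big(\frac{17}{\pi b}-O(b^{-3/2})\Big)=\frac{\log T}\pi-O(1).$$

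This proves part 1.

**Weights in $\{0,1\}$.** Packets can no longer be rescaled, so we use dilates of a single polynomial.

**Lemma 6.** *For every integer $B_0\ge2$, there are polynomials $\phi_1,\dots,\phi_{B_0}$ with coefficients in $\{0,1\}$, degree at most $B_0^C$ and a common $L^1$ norm $A\ge1$, such that $\int|\phi_b\phi_c|^{1/2}\le A/B_0^2$ for $b\ne c$.*

*Proof.* Cauchy–Schwarz gives the strict inequality $(\int|1+z|^{1/2})^2<\int|1+z|$. So we can fix trigonometric polynomials $U,V$ with

$$U\ge|1+z|^{1/2},\qquad0\le V\le|1+z|,\qquad\rho:=\frac{(\int U)^2}{\int V}<1.$$

For $U$, use uniform approximation from above. For $V$, multiply $|1+z|^2$ by a uniform approximation from below of $\min\{|1+z|^{-1},K\}$, with $K$ large.

Let $D\ge2$ be an integer larger than both degrees. Put

$$\phi(z)=\prod_{i=0}^{k-1}(1+z^{D^i}),\qquad U_k(z)=\prod_{i=0}^{k-1}U(z^{D^i}),\qquad A=\|\phi\|_1.$$

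The coefficients of $\phi$ lie in $\{0,1\}$, and $A\ge\hat\phi(0)=1$. We have $|\phi|^{1/2}\le U_k$, and $U_k$ has degree less than $D^k$. A relation $\sum_ie_iD^i=0$ in integers $|e_i|<D$ forces all $e_i=0$. Hence $\int U_k=(\int U)^k$, and in the same way $A\ge(\int V)^k$.

Set $\phi_b(z)=\phi(z^{q_b})$ with $q_b=B_0D^k+b$. For $b\ne c$ we have $\gcd(q_b,q_c)<B_0$. So the equation $q_be+q_ce'=0$ has no nonzero integer solution with $|e|,|e'|<D^k$. It follows that

$$\int|\phi_b\phi_c|^{1/2}\le\int U_k(z^{q_b})U_k(z^{q_c})=\Big(\int U\Big)^{2k}\le\rho^kA.$$

Take $k=\lceil2\log B_0/\log(1/\rho)\rceil$. ∎

Apply Lemma 6 with $B_0=\lceil\log^6T\rceil$, and let $d=(\log T)^{O(1)}$ be the largest degree. Put

$$\delta=(\log T)^{-4},\qquad b_0=1,\qquad m_1=\lceil3d^2/\delta^2\rceil,\qquad m_{b+1}=m_b+\lceil\delta m_b\rceil.$$

Let $B$ be maximal with $m_{B+1}\le T$. Since $\delta\le\Delta_b/m_b\le\delta+\delta^2$, we have

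$$\delta_b=\delta(1+O(\delta)),\qquad\delta B=\log T-O(\log\log T).$$

In particular, $B\le B_0$ for large $T$.

Take $f_b=z^{d^2}\phi_b$ and $d_b=2d^2\le\delta\Delta_b$. All weights are then $0$ or $1$. Lemma 4(a) gives

$$\|M_w\|_{\mathsf{cb}}\le\frac{\pi A}\delta\Big(1+O(\sqrt\delta+B\delta^{3/2})\Big)=\frac{\pi A}\delta\Big(1+O\Big(\frac1{\log T}\Big)\Big).\tag{9}$$

Partition the circle into measurable sets $E_1,\dots,E_B$ such that $|\phi_b|=\max_{c\le B}|\phi_c|$ on $E_b$. Nonnegative numbers satisfy $\max_bt_b\ge\sum_bt_b-\sum_{b<c}\sqrt{t_bt_c}$. So Lemma 6 gives

$$\sum_b\int_{E_b}|\phi_b|\ge(B-1)A.$$

Let $\psi_b=\mathbf 1_{E_b}\phi_b/|\phi_b|$ and $p_b=z^{d^2}(K_{d^2}\star\psi_b)$. These are polynomials of degree less than $\Delta_b$. They satisfy $\sum_b|p_b|\le1$, because the Fejér kernel is a probability density. Also

$$\|K_{d^2}\star\phi_b-\phi_b\|_\infty\le\sum_{k\le d}\frac k{d^2}\le1.$$

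Therefore

$$\sum_b\alpha_b=\sum_b\operatorname{Re}\int(K_{d^2}\star\phi_b)\overline{\psi_b}\ge(B-1)A-1\ge(B-2)A.$$

By Lemma 3 and (9), the ratio of the cost of any Toeplitz or stationary factorization to the cb norm is at least

$$\frac{\delta(B-2)}\pi\Big(1-O\Big(\frac1{\log T}\Big)\Big)=\frac{\log T}\pi-O(\log\log T).$$

This proves part 2. ∎

#### 3.2.2 Proof of Lower Bound in Theorem 2

Use the packets (8), now with $b_0=\lceil\log T\rceil$ and $\mu_b=\delta_b/\sqrt{n_b}$. Then $\sum_b\delta_b=(1-o(1))\log T$ and $\sum_b\delta_b^{3/2}=o(1)$. Also $m_b/n_b=1-O(1/b)$. Lemmas 4(b) and 3 give

$$\sqrt T\,\gamma_F(M_w)\le(2+o(1))\sqrt{\log T},\qquad\sqrt T\,\tau_F(M_w)\ge(1-o(1))\log T.\qquad∎$$

#### 3.2.3 Proof of Lower Bound in Theorem 3

Let $K$ be maximal with $N:=4^{2K}\le T/2$. For $0\le k<2K$, let $h_m$ on the range $4^k\le m\le2\cdot4^k$ equal $1$ if $k$ is odd and $0$ if $k$ is even. Put $h_0=0$ and $h_m=0$ for $m\ge N$, and interpolate linearly in the gaps. This sequence satisfies the hypotheses of Stein's theorem.

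For $0\le s,t<K$, the entry of $H$ in row $4^{2s+1}$ and column $4^{2t}$ is $1$ if $s\ge t$, and $0$ otherwise. So $H$ contains the $K\times K$ counting matrix, and

$$\|M_w\|_{\mathsf{cb}}\ge\frac{\log K}\pi\ge\frac{\log\log T}\pi-C.$$

It remains to bound $\beta$. Let $Q=[q_{i+j}]$ be any $T\times T$ Hankel matrix with $\|Q\|\le1$. The kernel $\chi=2K_{2N}-K_N$ has $\|\chi\|_1\le3$. Its coefficients equal $1$ on $[0,N]$ and vanish from $2N$ on. By (2), the matrix $Q'=[\hat\chi(i+j)q_{i+j}]$ has norm at most $3$.

View two unit vectors $u,v$ as polynomials, so that $\|uv\|_1\le1$. By Stein's theorem and Riesz factorization, $h\star(uv)=\varphi_1\varphi_2$ with $\|\varphi_1\|_2\|\varphi_2\|_2\le C$. Since $\hat\chi=1$ on the support of $h$, and $\hat\chi(m)=0$ for $m\ge T$,

$$|u^\top(Q\bullet H)v|=\Big|\sum_{m<T}\hat\chi(m)\,q_m\,\widehat{\varphi_1\varphi_2}(m)\Big|=\Big|\sum_{i,j<T}Q'[i,j]\,\hat\varphi_1(i)\hat\varphi_2(j)\Big|\le3C.$$

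Hence $\beta(M_w)\le3C$. ∎
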